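# Proper on-line learning with malicious noise: the additive term

Claude

*Autonomous unpublished manuscript*

We ask whether the optimal mistake bound of a concept class is, up to a bounded error, an affine function of the number $K$ of noisy labels. Auer and Cesa-Bianchi showed that this is so for several intersection-closed classes. We prove it for every class that is properly learnable without noise: one deterministic proper learner makes at most $sK+m$ mistakes, and $sK+s-1$ mistakes are necessary. Here $s$ is the dual Helly number of the class, and $m$ does not depend on $K$. The upper bound holds on every interval of trials. Over classes with noise-free mistake bound $M$, the worst-case value of the additive term is $2^{2^{\Theta(M)}}$. Finally, we show that the result can fail when hypotheses come from a larger class, even one that is itself properly learnable.

## 1. Introduction

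In the on-line model of [2,15] a learner announces a hypothesis, receives a labeled instance, and is charged a mistake if the two disagree. Auer and Cesa-Bianchi [3] studied this model with $K$ adversarially corrupted labels. Their Extended Closure Algorithm learns intersection-closed classes with a bound of the form $m_0+RK$. For linear subspaces and monotone monomials this bound equals the lower bound that they derive from a minimal inconsistent sample. Their conversion to PAC learning also takes a bound of this form as its hypothesis.

In this paper we ask whether such behavior depends on intersection-closedness. Call a learner *proper* if its hypotheses belong to the target class, and let $s$ be the largest size of a minimal inconsistent sample. We show that every class that is properly learnable without noise has a proper learner making at most $sK+m$ mistakes, for a constant $m$. Thus the lower bound of [3, theorem 4.1] is tight up to an additive constant for every such class.

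The number $s$ is known as the strong consistency dimension [4] or the dual Helly number [8]. The noise-free proper mistake bound $M$ is finite exactly when $s$ and the Littlestone dimension $L$ are finite [10], and then $M=O(Ls\log s)$ [14]. With noise, restarting a noise-free learner gives the bound $M+(M+1)K$. The natural way to approach the slope $s$ is to combine weighted voting [9,16] with Helly-type arguments, as in [12,14]. However, voting leaves a remainder that grows with $K$. For example, for unrestricted hypotheses the best published bound that we know is $2K+O(\sqrt{KL}+L)$ [13]. Our contribution is to remove the remainder for proper learners. This is easy on finite domains, but we know of no earlier result of this kind for general classes.

We then determine the worst-case size of the constant. Our learner has $m\le 2^{2^{O(M)}}$, and we construct classes on which every proper learner needs an additive term $2^{2^{\Omega(M)}}$.

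Finally, we give classes $\mathcal C\subseteq\mathcal H$, with $\mathcal H$ properly learnable, such that learning $\mathcal C$ by $\mathcal H$ takes $3K+o(K)$ mistakes and the remainder tends to infinity. So the main theorem does not extend to general pairs of classes.

## 2. Notation, terminology, and basic facts

A concept is a subset of a domain $X$, identified with its characteristic function. An *example* is a pair $(x,\ell)\in X\times\{0,1\}$, and a concept $C$ *errs* on it if $C(x)\ne\ell$. A learner is a deterministic map, not necessarily computable, from finite sequences of examples to hypotheses. An example on which the current hypothesis errs is a *counterexample* and counts as a mistake.

As in [3], $\mathrm{MB}(\mathcal C,\mathcal H,K)$ is the optimal worst-case number of mistakes, using hypotheses from $\mathcal H$, over sequences on which some $C\in\mathcal C$ errs at most $K$ times. The learner may depend on $K$. We omit $\mathcal H$ when $\mathcal H=\mathcal C$, and $K$ when $K=0$. We write $[s]=\{1,\dots,s\}$, and $\log$ has base 2.

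Except in section 6, we assume $|\mathcal C|\ge2$ and
$$M=\mathrm{MB}(\mathcal C)<\infty .$$
We put $L=\mathrm{MB}(\mathcal C,2^X)$, so $1\le L\le M$.

A set of examples is *consistent* if some $C\in\mathcal C$ errs on none of them. A *circuit* is a minimal inconsistent set, and $s$ is the largest size of a circuit. If two concepts differ at $x$, then $\{(x,0),(x,1)\}$ is a circuit, so $s\ge2$. The circuits not of this form are exactly the samples of [3, theorem 4.1] for $\mathcal H=\mathcal C$. The next three facts are known.

**Fact 2.1.** Every inconsistent set, finite or not, contains a circuit, and $s\le M+1$.

*Proof.* Give an optimal proper learner $M+1$ counterexamples from the set. They cannot be consistent. □

**Fact 2.2** [3]. For all $K\ge 0$, $\mathrm{MB}(\mathcal C,K)\ge sK+s-1$.

*Proof.* Give $sK+s-1$ counterexamples from a circuit of size $s$. Some element is used at most $K$ times, and some concept errs on no other element. □

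An *expert* is a rule that labels instances one at a time, without feedback.

**Fact 2.3** [7,9]. For each $q$ there is a set of at most $(q+1)^L$ experts such that, for every sequence of at most $q$ instances and every $C\in\mathcal C$, some expert produces the labels of $C$. Hence an adaptive procedure that asks for at most $q$ values of an unknown $C\in\mathcal C$ has at most $(q+1)^L$ possible sequences of answers.

*Proof.* Take one expert for each subset of $[q]$ of size at most $L$. It simulates an optimal unrestricted learner, reverses the predictions at the times in the subset, and feeds the resulting labels back to that learner. □

## 3. A proper learner with a constant additive term

We start with the easy cases. Consider a learner that keeps a consistent list of examples and hypothesizes a concept consistent with the list. It appends each counterexample. If the list becomes inconsistent, it deletes a circuit, which necessarily contains the new example. This is the cancellation idea of [3,17].

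Each deleted circuit contains a noisy example, so the number of mistakes is at most $sK$ plus the length of the list. The length is at most $|X|$. If $\mathcal C$ is intersection-closed and the hypothesis is the closure of the list, the length is at most the noise-free mistake bound of the Closure Algorithm. In general, however, nothing keeps the list short, and we use a different learner.

**Theorem 3.1.** There are a proper learner for $\mathcal C$ and a number $m$, with
$$\log m=O\big(2^L\,sL^2\log(sL)\big),$$
such that the following holds. For every sequence of examples, every interval of trials, and every $C\in\mathcal C$, if $C$ errs $K$ times in the interval, then the learner makes at most $sK+m$ mistakes in it. In particular,
$$sK+s-1\le \mathrm{MB}(\mathcal C,K)\le sK+m\qquad\text{for all }K\ge0 .$$

The proof uses an auxiliary game. A *conflict* is an inconsistent tuple $Z=(z_1,\dots,z_s)$ of examples, with repetitions allowed. The set
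$$P(C,Z)=\{i\in[s]: C\text{ errs on }z_i\}$$
is nonempty for every $C\in\mathcal C$.

Let $\mathcal Z$ be a family of conflicts. In round $t$ an adversary presents $Z_t\in\mathcal Z$, and a *selector* chooses a position $i_t\in[s]$ as a function of $Z_1,\dots,Z_t$. The *surplus* of $C$ on a set $I$ of rounds is
$$|I|-s\,\big|\{t\in I: i_t\in P(C,Z_t)\}\big| .$$
A *$B$-selector* keeps the surplus of every concept at most $B$ on every interval of rounds. We will construct selectors recursively from selectors for the subfamilies
$$\mathcal Z[C,i]=\{Z\in\mathcal Z: P(C,Z)=\{i\}\}.$$

A concept $A$ is an *anchor* of position $i$ if $\mathcal Z[A,i]=\mathcal Z$. The family is *anchored* if every position has an anchor. An *$i$-chain* in $\mathcal Z$ is a sequence $(Z^1,C_1),\dots,(Z^k,C_k)$ in $\mathcal Z\times\mathcal C$ such that, for all $j$,
$$i\notin P(C_j,Z^j)\qquad\text{and}\qquad P(C_j,Z^l)=\{i\}\ \text{ for all } l>j .$$
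The following lemma makes the recursion terminate. It relies on the fact that no circuit has more than $s$ elements.

**Lemma 3.2.** In an anchored family, every $i$-chain has length at most $2^{L+1}-2$.

*Proof.* Write $Z^j=(z^j_1,\dots,z^j_s)$. For $0\le h\le k$ let
$$S_h=\{z_i^j: j\le h\}\cup\{z_a^l: l>h,\ a\ne i\}.$$
Suppose that $S_h$ contains a circuit $W$. Fix one anchor for each position. Every one of these $s$ anchors errs on some element of $W$, and exactly one of them errs on any given element. Since $|W|\le s$, the circuit has exactly one element from each position. It therefore consists of one $z_i^j$ with $j\le h$ and of examples $z_a^l$ with $a\ne i$ and $l>h$. But $C_j$ errs on none of these, a contradiction.

Hence some $D_h\in\mathcal C$ is consistent with $S_h$. For $l>h$ it errs somewhere on $Z^l$, and the only possible place is $z_i^l$. So $D_h$ errs on $z_i^l$ if and only if $l>h$. By binary search among $D_0,\dots,D_k$, an adversary forces $\lfloor\log(k+1)\rfloor$ mistakes on any learner. Thus $k+1<2^{L+1}$. □

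We fix the constants
$$\gamma=\frac1{8s},\quad \tau=(10sL)^{2L}+1,\quad J=16s\tau,\quad \varepsilon=J^{-2},\quad N=\Big(\frac{10sL}{\varepsilon}\Big)^{2L},\quad Q=sJN .$$
The next lemma adapts three standard tools: the bound on thresholds in a Littlestone class (see [1]), Dudley's packing argument [11], and exponential weights.

**Lemma 3.3.** Let $i\in[s]$.

1. If concepts $C_1,\dots,C_k$ and conflicts $Z^1,\dots,Z^k$ satisfy $Z^l\in\mathcal Z[C_j,i]\iff l\le j$, then $k<\tau$.
2. Fix a list of at most $n$ conflicts. Call a set of concepts *$i$-separated* if, for any two of its members $C,C'$, more than $\varepsilon n$ entries of the list lie in exactly one of $\mathcal Z[C,i]$ and $\mathcal Z[C',i]$. An $i$-separated set has at most $N$ members.
3. Let $n\ge1024L^2s^9$ and let $p$ be a distribution on $[s]$. There is a rule for playing $n$ rounds under which the total surplus of every $C\in\mathcal C$ is at most
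$$\sum_{t=1}^n\big(1-s\,p(P(C,Z_t))\big)+\gamma n .$$

*Proof.* Since $\ln k\le 2Lk^{1/(2L)}$, the inequality $k\le(a\ln k)^L$ implies $k\le(2aL)^{2L}$. In the first two parts we may assume that there are $k\ge2$ concepts.

In part 1, binary search identifies $C_j$ from its values on $\lceil\log k\rceil$ conflicts. Fact 2.3 gives $k\le(s\lceil\log k\rceil+1)^L\le(5s\ln k)^L$.

In part 2, take $k$ members of the set and draw $q=\lceil 2\varepsilon^{-1}\ln k\rceil$ independent uniform entries of the list. A given pair is left undistinguished with probability at most $(1-\varepsilon)^q\le k^{-2}$. So some draw distinguishes all pairs, and fact 2.3 gives $k\le(sq+1)^L\le(5s\varepsilon^{-1}\ln k)^L$.

In part 3, use the experts of fact 2.3 with $q=sn$. Let $P_t(e)$ be the set of positions of $Z_t$ at which the label given by expert $e$ differs from that of the example. Put $\eta=1/(2s^2)$ and
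$$\Delta_t(e)=\sum_{r\le t}\big(p(P_r(e))-\mathbf 1[i_r\in P_r(e)]\big).$$
Choose $i_t$ to minimize $\Phi_t=\sum_e\exp(\eta\Delta_t(e))$. Comparison with a random $i_t\sim p$ and Hoeffding's lemma give $\Phi_t\le \exp(\eta^2/8)\Phi_{t-1}$. Hence every expert satisfies
$$\Delta_n(e)\le \frac{L\ln(sn+1)}{\eta}+\frac{\eta n}8\le 2s^2L\sqrt{sn}+\frac n{16s^2}\le\frac{\gamma n}s .$$
Apply this to an expert that reproduces $C$, and multiply by $s$. □

Our selectors run in phases, as described in figure 1.

> **Procedure Phase.**
>
> **Input:** A family $\mathcal Z$, a distribution $p$ on $[s]$, an integer $B\ge1$, and a set $\Pi\subseteq\mathcal C\times[s]$ such that $\mathcal Z[C,i]$ has a $B$-selector for each $(C,i)\in\Pi$.
>
> - Set $n:=8sQB$. Initially no subfamily is *open*.
> - **Repeat** until $n$ ordinary rounds have been played:
>   1. Read the next conflict $Z$.
>   2. **If** $Z$ lies in an open subfamily, **then** pass it to the selector of the first such subfamily and copy its choice. **Else** call the round *ordinary* and use the rule of lemma 3.3(3), which sees only ordinary rounds.
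>   3. **If** this round completes a *segment* of $n/J$ ordinary rounds, **then** for each $i$ take a maximal subset of $\{C:(C,i)\in\Pi\}$ that is $i$-separated on the ordinary rounds of the phase so far. For each of its members $C$, open $\mathcal Z[C,i]$ with a fresh $B$-selector.

*Figure 1. One phase of a selector.*

The number $n$ is a multiple of $J$ and is large enough for lemma 3.3(3). A phase need not end.

**Lemma 3.4.** For every $C\in\mathcal C$ the following hold.

1. The surplus of $C$ on any interval within a phase is at most $2n$.
2. Its surplus on a completed phase is at most $\sum_t\big(1-s\,p(P(C,Z_t))\big)+2\gamma n$, where $t$ ranges over the ordinary rounds.
3. If $(C,i)\in\Pi$, then at most $\gamma n$ ordinary rounds of a completed phase have $Z_t\in\mathcal Z[C,i]$.

*Proof.* By lemma 3.3(2), at most $Q$ selectors are started. An interval of the phase induces an interval of the rounds seen by each of them. So the rounds that are not ordinary contribute at most $QB=\gamma n$. This gives part 1 and, with lemma 3.3(3), part 2.

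Suppose that part 3 fails. Call an ordinary round *marked* if $Z_t\in\mathcal Z[C,i]$. Call a segment *rich* if it has more than $\gamma n/(2J)=\tau\varepsilon n$ marked rounds. The rich segments contain more than $\gamma n/2$ marked rounds in total, so there are more than $\gamma J/2=\tau$ of them. Consider the first $\tau$.

By maximality, some subfamily $\mathcal Z[C_j,i]$ opened at the end of the $j$th rich segment misses at most $\varepsilon n$ of the rounds marked so far. Hence the $l$th rich segment has a marked round whose conflict $Z^l$ lies in $\mathcal Z[C_j,i]$ for all $j$ with $l\le j\le\tau$. For $j<l$ we have $Z^l\notin\mathcal Z[C_j,i]$, because that subfamily was already open and the round was ordinary. This contradicts lemma 3.3(1). □

*Proof of theorem 3.1.* Let $\Gamma=40sQ$, so that $5n=\Gamma B$.

*Step 1: anchored families.* Let $\lambda(\mathcal Z)$ be the sum over $i$ of the maximal length of an $i$-chain. By lemma 3.2 it is at most $\lambda_0=s(2^{L+1}-2)$. We show by induction that an anchored family has a $\Gamma^{\lambda(\mathcal Z)}$-selector. This is vacuous for the empty family. A nonempty anchored family has $\lambda\ge1$, since a conflict and an anchor of a position other than $i$ form an $i$-chain.

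Let $A_1,\dots,A_s$ be anchors. Call $C$ *safe* if some position belongs to $P(C,Z)$ for all $Z\in\mathcal Z$. If $C$ is unsafe, then for each $i$ there is a $Z\in\mathcal Z$ with $i\notin P(C,Z)$. The pair $(Z,C)$ can be put in front of any $i$-chain of $\mathcal Z[C,i]$. Hence the anchored family $\mathcal Z[C,i]$ has smaller $\lambda$. We can therefore run successive phases with
$$\Pi=\{C: C\text{ is unsafe}\}\times[s],\qquad B=\Gamma^{\lambda(\mathcal Z)-1}.$$

At the start of a phase let $d_i$ be the surplus of $A_i$ on all earlier rounds, and use
$$p_i=\frac1s\Big(1+\frac{d_i}n\Big).$$
Exactly one anchor errs in each round, so $\sum_i d_i=0$. We claim that $d_i\le2\gamma n$ for all $i$ at the start of every phase. This is true initially. When it is true, $d_i\ge-2(s-1)\gamma n$, so $p$ is a distribution with $sp_i\ge3/4$. By lemma 3.4(2), the phase then adds at most
$$n(1-sp_i)+2\gamma n=-d_i+2\gamma n$$
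to $d_i$. This proves the claim.

A safe concept errs whenever a certain anchor $A_i$ does. Its surplus on a run of completed phases is therefore at most a difference of two values of $d_i$, which is at most $2s\gamma n\le n$.

If $C$ is unsafe, lemma 3.4(3) shows that $|P(C,Z_t)|=1$ in at most $s\gamma n=n/8$ ordinary rounds of a completed phase. In the other ordinary rounds, $1-s\,p(P(C,Z_t))\le-1/2$. Its surplus on the phase is thus at most
$$-\frac{7n}{16}+\frac n8+2\gamma n<0 .$$

Every interval consists of a run of completed phases and at most two parts of phases. Hence every surplus is at most $5n=\Gamma B$, as required.

*Step 2: arbitrary families.* We show by induction on $u$ that a family with at most $u$ unanchored positions has a $\Gamma^{\lambda_0+u}$-selector. Step 1 covers anchored families. Suppose that position $a$ has no anchor. Each $\mathcal Z[C,a]$ keeps the existing anchors and has $C$ as an anchor of $a$. So we can run phases with $\Pi=\mathcal C\times\{a\}$, with $B=\Gamma^{\lambda_0+u-1}$, and with $p$ uniform on $[s]\setminus\{a\}$.

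If $P(C,Z_t)\ne\{a\}$, then $1-s\,p(P(C,Z_t))\le-1/(s-1)$. By lemma 3.4, the surplus of any concept on a completed phase is at most
$$-\frac{(1-\gamma)n}{s-1}+3\gamma n\le-\frac ns+\frac{3n}{8s}<0 .$$
Its surplus on any interval is therefore at most $4n\le\Gamma B$.

In particular, the family of all conflicts has an $m$-selector with $m=\Gamma^{s2^{L+1}}$. Since $\log\Gamma=O(L^2\log(sL))$, this $m$ has the stated size.

*Step 3: the learner.* The learner simulates this selector. Given the rounds played so far, let $U$ be the set of examples that the selector would not choose from any conflict presented next. Every circuit can be padded by repetitions to a conflict, from which the selector would choose some element. So $U$ contains no circuit, and by fact 2.1 some $H\in\mathcal C$ is consistent with $U$.

The learner announces $H$. A counterexample $z$ to $H$ lies outside $U$, so there is a conflict from which the selector chooses $z$. The learner plays that conflict as the next round. Trials without a mistake are ignored.

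The mistakes in an interval of trials now form an interval $I$ of rounds, and the chosen examples are the counterexamples. If $C$ errs on at most $K$ of them, then $|I|-sK\le m$. □

## 4. A lower bound on the additive term

Each level of the recursion multiplies the constant by $\Gamma$, and there may be exponentially many levels. In this section we show that the resulting double exponential is necessary, even for learners that know $K$.

**Theorem 4.1.** For every $\rho\ge2$ there is a finite class $\mathcal D$ with $s=11$ and $\mathrm{MB}(\mathcal D)=O(\log\rho)$ such that
$$\mathrm{MB}(\mathcal D,K)\ge 11K+2^{\rho-1}$$
for all sufficiently large $K$.

We need two lemmas, which are used again in section 6. Given an integer $R\ge2$, add $R$ new points to the domain. For any class $\mathcal C$, let $\mathcal C^+$ consist of the sets $C\cup\{x\}$, where $C\in\mathcal C$ and $x$ is a new point.

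**Lemma 4.2.** Let $\mathcal Z$ be a finite family of finite tuples of examples, none consistent with any $H\in\mathcal H$. Let $m\ge0$ be an integer such that $\mathrm{MB}(\mathcal C^+,\mathcal H^+,K)\le RK+m$ for infinitely many $K$. Then there is a selector for $\mathcal Z$ such that, after any number $t$ of rounds, every $C\in\mathcal C$ satisfies
$$\sigma(C):=t-R\cdot(\text{number of chosen examples on which $C$ errs})\le m .$$

*Proof.* Fix such a $K$ and an optimal learner, and put $T=RK+m+1$. From each presented tuple choose the first counterexample to the current hypothesis, and give it to the learner.

Suppose that $\sigma(C)>m$ after $t\le T$ rounds. Give $T-t$ further counterexamples, each being the new point of the current hypothesis with label 0. Some new point $x$ is used at most $(T-t)/R$ times. Then $C\cup\{x\}$ errs fewer than $(T-m)/R$ times, hence at most $K$ times. The learner has made $T$ mistakes, a contradiction.

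So the required selectors exist for arbitrarily long horizons. There are finitely many selectors for each horizon, and König's lemma gives one that works forever. □

The second lemma is the planar form of a convexity argument used for balancing games [5,6].

**Lemma 4.3.** Let $W$ be a nonempty set of integer pairs $(u,v)$ on which $|u|$ is bounded and $v$ is bounded above. For an integer $a$, let $W_a$ be the set of pairs maximizing $v-au$. Then $W_a\neq\emptyset$. If $a<a'$, $(u,v)\in W_a$ and $(u',v')\in W_{a'}$, then $u\ge u'$.

*Proof.* The values $v-au$ are integers bounded above. Adding $v-au\ge v'-au'$ and $v'-a'u'\ge v-a'u$ gives $(a'-a)(u-u')\ge0$. □

*Proof of theorem 4.1.* Let $\Lambda$ be the set of leaves of a complete binary tree of depth $\rho$. Write $T_w$ for the set of leaves under a node $w$, and $w0,w1$ for the children of $w$. The domain is $\Lambda\times[11]$, with *rows* $A_i=\Lambda\times\{i\}$ and *columns* $\{l\}\times[11]$. For disjoint $U,V\subseteq\Lambda$ define the *bracket*
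$$[U,V]=(U\times\{1\})\cup(V\times\{2\})\cup\big((\Lambda\setminus(U\cup V))\times\{3,\dots,11\}\big).$$
The class $\mathcal C$ consists of:

- the rows $A_3,\dots,A_{11}$ and the bracket $[\emptyset,\emptyset]$;
- the brackets $[T_w,\emptyset]$ and $[\emptyset,T_w]$, for every node $w$;
- the bracket $D_w=[T_{w0},T_{w1}]$, for every inner node $w$.

It contains $A_1=[\Lambda,\emptyset]$ and $A_2=[\emptyset,\Lambda]$. Every concept meets every column. So a column with all labels 0 is a circuit of size 11.

*There are no larger circuits.* Let $S$ be inconsistent. We say that an example *excludes* the concepts that err on it.

Suppose first that $S$ contains a positive example. This example and at most one more exclude $A_3,\dots,A_{11}$. Some example of $S$, say in column $l$, excludes $[\emptyset,\emptyset]$. It also excludes the brackets of all nodes off the path from the root to $l$.

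Along this path the sets $T_w$ are nested. So the nodes for which $[T_w,\emptyset]$ agrees with a given example form an initial or final segment of the path. Hence two examples of $S$ exclude all these brackets, and two more exclude all the brackets $[\emptyset,T_w]$ on the path.

For $w$ on the path, $D_w$ coincides with $[T_w,\emptyset]$ or with $[\emptyset,T_w]$, except in the columns under the child of $w$ that is off the path. These sets of columns are disjoint for different $w$. Thus at most four concepts $D_w$ survive, and four more examples exclude them. We have used at most $2+1+4+4=11$ examples.

Suppose now that $S$ has only negative examples. Then it meets every row. Let $w$ be the lowest common ancestor of the leaves occurring in rows $3,\dots,11$ of $S$. Choose one example from each of these rows so that $w$ is still the lowest common ancestor. This is possible because, if $w$ is an inner node, leaves under its two children occur in two different rows. These nine examples exclude everything except the brackets of $w$ and of its ancestors.

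The brackets of $w$ agree with $S$ in rows $3,\dots,11$, so they err in row 1 or row 2. Hence $S$ contains examples at points $(a,1)$ and $(b,2)$ with $a,b\in T_w$. If $w$ is an inner node, we can choose them so that one of them excludes $D_w$. These two examples exclude all brackets of $w$ and of its ancestors. Again 11 examples suffice, so $s=11$.

*The noise-free bound.* An unrestricted learner can predict with $[\emptyset,\emptyset]$ until its first mistake. At most $3(\rho+1)+9$ concepts then remain, so halving gives $L\le1+\log(3\rho+12)$. The bound $\mathrm{MB}(\mathcal C)=O(Ls\log s)$ of [14] yields $\mathrm{MB}(\mathcal C)=O(\log\rho)$.

Let $\mathcal D=\mathcal C^+$ with $R=11$. Each circuit of $\mathcal D$ uses only old points or only new points, so $s$ is still 11. Learning the two parts separately gives $\mathrm{MB}(\mathcal D)\le \mathrm{MB}(\mathcal C)+10$.

*The additive term.* Suppose that $\mathrm{MB}(\mathcal D,K)\le11K+m$ for infinitely many $K$, where $m\ge 0$ is an integer. Take the selector of lemma 4.2 for the negatively labeled columns. Let $u$ be the number of choices of row 1 minus the number of choices of row 2. Since $\sum_i\sigma(A_i)=0$, each $\sigma(A_i)$ lies in $[-10m,m]$. As $\sigma(A_2)-\sigma(A_1)=11u$, we always have $|u|\le m$.

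We claim the following for every node $w$ of height $h$ and every history of play. Among the continuations that use only columns in $T_w$, including the empty one, there are two whose final values of $u$ differ by at least $2^h$.

If $h=0$, repeat the column $w$. Row 1 must eventually be chosen, since $\sigma(A_1)\le m$, and then $u$ changes.

If $h>0$, let $v$ be the contribution to $u$ of the columns in $T_{w1}$. Let $W$ be the set of pairs $(u,v)$ reachable from the given history using columns in $T_w$. During such play $\sigma(D_w)-\sigma(A_1)-11v$ is constant. So $v$ is bounded above on $W$, and lemma 4.3 applies.

Play in $T_{w0}$ preserves $v$, so from a history reaching $W_0$ it stays in $W_0$. By induction, the values of $u$ on $W_0$ span at least $2^{h-1}$. Play in $T_{w1}$ preserves $v-u$, so the same holds for $W_1$. By lemma 4.3, every value of $u$ on $W_0$ is at least every value on $W_1$. The two spans therefore add, which proves the claim.

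At the root the claim gives $2m\ge2^\rho$, and the theorem follows. □

**Corollary 4.4.** The supremum of $\mathrm{MB}(\mathcal C,K)-s(\mathcal C)K$, over all $K$ and all classes with $|\mathcal C|\ge2$ and $\mathrm{MB}(\mathcal C)\le M$, is $2^{2^{\Theta(M)}}$ as $M\to\infty$.

*Proof.* Use theorem 3.1 with $L\le M$ and $s\le M+1$, and theorem 4.1 with $\rho=2^{\Omega(M)}$. □

## 5. Applications

Following [3], let $\mathrm{EQ}(\mathcal C,r)$ be the optimal worst-case length of a sequence of counterexamples to a proper learner in which at most a fraction $r$ are noisy. Theorem 3.1 determines its order of growth as $r$ approaches the critical rate.

**Corollary 5.1.** For $0\le r<1/s$,
$$\frac{s-1}{1-sr}-s\le\mathrm{EQ}(\mathcal C,r)\le\frac m{1-sr}.$$

*Proof.* If our learner receives $q$ counterexamples, then $q\le srq+m$. For the lower bound use the adversary of fact 2.2 with $K=\lfloor r(s-1)/(1-sr)\rfloor$, which satisfies $K\le r(sK+s-1)$. □

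The same learner also follows a changing target, without knowing $K$ or the times of the changes.

**Corollary 5.2.** If the target changes $k$ times and $K$ labels disagree with the current target, the learner of theorem 3.1 makes at most $sK+(k+1)m$ mistakes.

*Proof.* Add the bounds for the $k+1$ intervals. □

Finally we consider a class that is in general neither finite nor intersection-closed. For $k=1$ it is the class of [3, corollary 5.1].

**Corollary 5.3.** Let $\mathcal U$ be the class of unions of $k$ not necessarily distinct subspaces of a $d$-dimensional linear space, where $k,d\ge1$. Then $\mathrm{MB}(\mathcal U,K)=s(\mathcal U)K+O(1)$, with a constant depending only on $k$ and $d$.

*Proof.* It suffices to bound $\mathrm{MB}(\mathcal U)$. Keep a list of $k$-tuples of subspaces, starting with the tuple of zero subspaces, and hypothesize the union of the first tuple. After a counterexample $x$, delete that tuple. If $x$ is positive, append the $k$ tuples obtained by enlarging one component to its span with $x$.

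Some tuple in the list is always contained componentwise in a fixed representation of the target. The total dimension grows with each generation, so at most $\sum_{j=0}^{kd}k^j$ tuples are ever created. □

## 6. From proper learning to larger hypothesis classes

The results of [3] allow a hypothesis class $\mathcal H\supseteq\mathcal C$. In this generality the optimal bound need not be within a constant of any affine function.

**Theorem 6.1.** There are classes $\mathcal C'\subseteq\mathcal H'$ with $\mathrm{MB}(\mathcal H')<\infty$ such that, as $K\to\infty$,
$$\frac{\mathrm{MB}(\mathcal C',\mathcal H',K)}{K}\to3\qquad\text{and}\qquad \mathrm{MB}(\mathcal C',\mathcal H',K)-3K\to\infty .$$

*Proof.* Let $X=\{1,2,\dots\}\times\{a_1,a_2,a_3,b_1,b_2,b_3\}$. The *trace* of a set in column $j$ is the set of letters $e$ for which it contains $(j,e)$. The class $\mathcal C$ consists of:

- the set $X$, and the nine sets $A_{ik}$ with trace $\{a_i,b_k\}$ in every column;
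- for each $j$, the *variant* $E_j$ of $X$ whose trace in column $j$ is changed to $\{b_1\}$;
- for each $j$, the *variant* $F_j$ of $A_{11}$ whose trace in column $j$ is changed to $\{a_1,b_2\}$.

Let $\mathcal H\supseteq\mathcal C$ consist of the sets whose traces are all nonempty and equal a common default trace outside at most six columns. We take $\mathcal C'=\mathcal C^+$ and $\mathcal H'=\mathcal H^+$ with $R=3$.

The three new points can be learned separately by cancellation, at a cost of three mistakes per noisy label plus a constant. So it suffices to prove the upper bounds for $\mathcal C$ and $\mathcal H$.

*The class $\mathcal H$ is properly learnable.* Keep a list of candidates. Each consists of a default trace and an assignment of traces to at most six columns. Start with the 63 candidates that assign no column, and always hypothesize the first candidate. After a counterexample in column $j$, delete it. If it had fewer than six assigned columns and $j$ was not among them, append its 63 extensions to column $j$.

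Some candidate always has the target's default trace and assigns only exceptional columns of the target, with their correct traces. At most $\sum_{k=1}^763^k$ candidates are ever created.

*Every slope above 3 is attainable.* Let $\mu$ be a finitely supported distribution on $\mathcal C$, and write $\mu(x)$ for the weight of the concepts containing $x$. We first find $H\in\mathcal H$ such that
$$\mu(x)\ge1/3\ \text{ for } x\in H,\qquad \mu(x)\le2/3\ \text{ for }x\notin H. \tag{1}$$

Let $w_j$ be the weight of $E_j$, and let $w$ be the total weight of $X$ and all the $E_j$. Each remaining concept uses one letter $a_i$ in all columns. Choose $i$ so that those using $a_i$ have weight at least $(1-w)/3$.

Call column $j$ *special* if $E_j$ and $F_j$ together weigh more than $1/6$, or if $w_j>2w/3$. There are at most six special columns. In these, let $H$ contain the points with $\mu(x)\ge1/3$. There is such a point, since every concept contains one of the three $b$-points of the column.

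Let $\nu(e)$ be the weight of the concepts whose default trace contains $e$. In every other column $j$, give $H$ the trace $\{a_i\}\cup\{e:\nu(e)\ge1/2\}$. In such a column $|\mu((j,e))-\nu(e)|\le1/6$, and
$$\mu((j,a_i))\ge(1-w)/3+w-w_j\ge1/3 .$$
This proves (1).

Now use weighted voting [16]. Take ten voters of weight 1, following $X$ and the $A_{ik}$. For each $t\ge1$ take two voters of weight $t^{-2}$. They follow $X$ and $A_{11}$, respectively, through the $t$th counterexample, and then switch to the variant at that counterexample's column. The total weight is less than 14.

Announce the hypothesis given by (1) for the current normalized weights. After each counterexample, multiply the weight of every voter that erred by $\beta\in(0,1)$. By (1), the total weight is multiplied by at most $1-(1-\beta)/3$. After $q\ge1$ counterexamples, at most $K$ of them noisy, some voter of initial weight at least $q^{-2}$ has erred at most $K+1$ times. Hence
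$$\frac{1-\beta}{3}\,q\le(K+1)\ln\frac1\beta+\ln(14q^2).$$
Taking $\beta$ close to 1 shows that $\limsup_K\mathrm{MB}(\mathcal C',\mathcal H',K)/K\le3$.

*The remainder tends to infinity.* Suppose that $\mathrm{MB}(\mathcal C',\mathcal H',K)\le3K+m$ for infinitely many $K$, where $m\ge0$ is an integer. Apply lemma 4.2 to the negatively labeled columns $1,\dots,n$, with $n=6m+1$. Let $y_j$ be the number of choices of $(j,b_1)$ minus the number of choices of $(j,b_2)$. Put $u=\sum_jy_j$ and $v=\sum_j jy_j$.

The nine values $\sigma(A_{ik})$ sum to zero, so they lie in $[-8m,m]$. Moreover,
$$\sigma(A_{12})-\sigma(A_{11})=3u,\qquad \sigma(F_j)-\sigma(A_{11})=3y_j .$$
Hence $|u|\le3m$ and $y_j\le3m$, and lemma 4.3 applies to the set $W$ of reachable pairs $(u,v)$.

From a history reaching $W_j$, present column $j$ repeatedly. This preserves $v-ju$, so the pair stays in $W_j$. Since $\sigma(E_j)\le m$, the point $(j,b_1)$ is eventually chosen, and $u$ changes. Thus $u$ takes at least two values on each of $W_1,\dots,W_n$. By lemma 4.3 its values span at least $n>6m$, a contradiction. □

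## 7. Conclusions and open problems

For every properly learnable class, the optimal proper mistake bound stays within a constant of $sK$. In the worst case this constant is doubly exponential in the noise-free bound. With a larger hypothesis class there may be no such constant.

Our learner is not efficient, and the constant is small for classes learned by the Closure Algorithm. It would be useful to find other structural conditions that give an efficient learner with a polynomial additive term. We also do not know the least $s$ for which a doubly exponential term occurs; theorem 4.1 shows that it is at most 11. Finally, we do not know whether the behavior in theorem 6.1 is possible when the hypothesis class is both properly learnable and intersection-closed.

## References

[1] N. Alon, R. Livni, M. Malliaris and S. Moran, Private PAC learning implies finite Littlestone dimension, in: *Proceedings of STOC* (2019).

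[2] D. Angluin, Queries and concept learning, Machine Learning 2(4) (1988) 319–342.

[3] P. Auer and N. Cesa-Bianchi, On-line learning with malicious noise and the closure algorithm, Annals of Mathematics and Artificial Intelligence 23 (1998) 83–99.

[4] J.L. Balcázar, J. Castro, D. Guijarro and H.U. Simon, The consistency dimension and distribution-dependent learning from queries, Theoretical Computer Science 288 (2002) 197–215.

[5] I. Bárány, On a class of balancing games, Journal of Combinatorial Theory, Series A 26 (1979) 115–126.

[6] I. Bárány and J. Lim, Balancing games on unbounded sets, arXiv:2512.03273 (2025).

[7] S. Ben-David, D. Pál and S. Shalev-Shwartz, Agnostic online learning, in: *Proceedings of COLT* (2009).

[8] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, in: *Proceedings of COLT* (2020).

[9] N. Cesa-Bianchi, Y. Freund, D.P. Helmbold and M.K. Warmuth, On-line prediction and conversion strategies, Machine Learning 25 (1996) 71–110.

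[10] H. Chase and J. Freitag, Bounds in query learning, in: *Proceedings of COLT* (2020).

[11] R.M. Dudley, Central limit theorems for empirical measures, Annals of Probability 6 (1978) 899–929.

[12] E. Emamjomeh-Zadeh and D. Kempe, A general framework for robust interactive learning, arXiv:1710.05422 (2017).

[13] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, in: *Proceedings of COLT* (2023).

[14] S. Hanneke, R. Livni and S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, in: *Proceedings of COLT* (2021).

[15] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2(4) (1988) 285–318.

[16] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, Information and Computation 108 (1994) 212–261.

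[17] J. Misra and D. Gries, Finding repeated elements, Science of Computer Programming 2 (1982) 143–152.
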